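# Breaking mass synchronization with one electrode: An exact criterion and a universal pulse train for networks of advancing phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one common stimulus can destroy the synchronization of arbitrarily strongly coupled phase oscillators. The networks are finite and arbitrarily connected, and their phases always advance when the stimulus is off. Suppose first that the coupling acts through phase differences and that the phase response curve has only simple zeros. Then all locking between oscillators of different frequencies can be broken, in every such network and from every state, if and only if the curve has zeros and its slopes at them do not repeat periodically within one cycle. Otherwise there is a source–target pair that no stimulus can unlock. Much more holds for curves with one zero, curves with two simple zeros, and an open dense set of sign-changing curves. A single periodic train of charge-balanced pulses, chosen without measuring the network, makes the oscillators of every network within given bounds rotate as if uncoupled, up to any prescribed mean error. The estimate is uniform in time, network size and initial state. When the zeros are simple, the charge per pulse is logarithmic in the coupling strength, and this order is optimal. In the multi-population model of Chandrasekar, Sheeba and Lakshmanan, with large populations and nonatomic frequency distributions, such a train applied in a rotating frame makes the time-averaged order parameter of every population as small as desired.

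**An electrode used for deep brain stimulation sends the same current to many neurons whose connections are unknown. It is not obvious that such a signal can pull a strongly coupled network apart, since a common drive usually draws oscillators together. We show, within the phase model, that this tendency can be put to use. A strong pulse gathers almost all oscillators at one phase, where their interaction no longer depends on their relative positions. They drift briefly at their own speeds, and a reverse pulse releases them and magnifies the drift. Repeating this removes the effect of the coupling. Whether a common signal can succeed in every network is decided by the zeros of the phase response curve.**

## I. Introduction

Excessive neuronal synchrony accompanies Parkinsonian tremor and epileptic seizures, and its removal by stimulation has long been studied with phase oscillators [1]. Chandrasekar, Sheeba and Lakshmanan [2] described how a synchronized source population recruits target populations into mass synchronization. They proposed to control it by one signal, delivered to all populations and computed from the delayed global order parameter. Their evidence consists of simulations and an Ott–Antonsen reduction [3] in which all populations are assumed to share one order parameter. This leaves the underlying question open. Can one signal break the hold of a source on its targets, however strong the coupling and whatever the connections and the initial state?

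Several approaches address parts of this question. Mean-field feedback has been analyzed for globally coupled ensembles [4–6]. Double pulses reset a cluster and then strike it at a vulnerable phase [7], and optimized inputs separate nearby identical oscillators [8]. Periodic high-frequency pulses can split an ensemble into clusters [9]. Controllability by a common input is known for classes of uncoupled ensembles [10,11]. Closest to our setting, Mau and Rosenblum calculated the leading-order effect of one biphasic pulse with a gap on a coupled population [12]. They also unlocked two oscillators by stimulating only one of them [13]. Recently Yang *et al.* [14] treated heterogeneous networks with a separate feedback input for each oscillator, and reported having no corresponding theorem for their common-input scheme. We know of no earlier guarantee for a common input that holds for arbitrary connections and coupling strengths, uniformly in time and network size.

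In this paper we prove such a guarantee and identify the obstruction to it. Two ideas are borrowed. Following a system in a frame that moves with the pulses is standard in magnetic resonance [15]. Alternate squeezing in two directions amplifies quadratic quantum Hamiltonians, as shown by Arenz *et al.* [16], and our Eq. (17) is the circle version of their identity. What we add is that this operation also suppresses arbitrary nonlinear interactions, that it does so for generic response curves, and that the error is controlled for all time.

Section II describes the model. In Sec. III we state the criterion for uncontrollable synchronization, and in Sec. IV we give the pulse train and the main theorem. Section V contains the proofs and Sec. VI the conclusions.

## II. The model

We consider

$$
\dot\theta_i=F_i(\theta_1,\dots,\theta_N)+\xi_i(t)+b_i\,u(t)Z(\theta_i),\qquad i=1,\dots,N. \tag{1}
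$$

The phases are followed on the real line, and $\|x\|$ is the distance from $x$ to $2\pi\mathbb Z$. The phase response curve (PRC) $Z$ is $2\pi$-periodic and of class $C^2$. A *stimulus* is any piecewise continuous real function $u$, and

$$
s(t)=\int_0^t u(t')\,dt'
$$

is the accumulated charge. Statements about all stimuli include signals generated by feedback.

A network belongs to the class $\mathcal N(K,B)$ if, for some numbers $K_{ij}\ge0$,

$$
\begin{gathered}
1\le F_i\le K,\qquad 1\le b_i\le B,\\
|F_i(\theta)-F_i(\theta')|\le\sum_jK_{ij}\|\theta_j-\theta_j'\|,\qquad \sum_jK_{ij}\le K.
\end{gathered}\tag{2}
$$

The class contains networks of every size, with directed, sparse, signed or many-body interactions. The bound $F_i\ge1$ says, in a suitable time unit, that unstimulated phases always advance. Some condition of this kind is needed, because a state at which every $F_i$ and every $Z(\theta_i)$ vanishes is an equilibrium under every stimulus.

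The continuous disturbances $\xi_i$ are zero except in Theorem 2 and its corollaries. There we assume that $|\xi_i|\le\xi$ and that

$$
f_i(t)=F_i(\theta(t))+\xi_i(t)
$$

stays in $[1,K]$.

A *phase-difference network* is one in which all $b_i=1$ and each $F_i$ is unchanged by a common shift of the phases. Its *frequencies* are $\nu_i=F_i(0,\dots,0)$. The simplest example is a fast source driving a slow target:

$$
\begin{aligned}
\dot\theta_1&=2+uZ(\theta_1),\\
\dot\theta_2&=1+\sigma[1-\cos(\theta_1-\theta_2)]+uZ(\theta_2).
\end{aligned}\tag{3}
$$

This is sinusoidal coupling of strength $\sigma>0$ with phase lag $\pi/2$, and it belongs to $\mathcal N(2\sigma+2,1)$.

We call $Z$ *simple* if $Z'\neq0$ at each of its zeros, allowing the case of no zeros. If there are $n>0$ zeros per cycle, we list them in increasing order as $z_k$, $k\in\mathbb Z$, with $z_{k+n}=z_k+2\pi$. The slopes $\lambda_k=Z'(z_k)$ alternate in sign. We say that they *repeat* if there is an integer $l$, $0<l<n$, with $\lambda_{k+l}=\lambda_k$ for all $k$.

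## III. Occurrence of uncontrollable synchronization

The first result determines which simple PRCs allow locking to be broken at every coupling strength.

**Theorem 1.** *For a simple PRC the following are equivalent.*

*(a) $Z$ has zeros and its slopes do not repeat.*

*(b) For every phase-difference network satisfying (2) for some $K$, and every initial state, there is a stimulus such that $s(t)=0$ at arbitrarily late times and*

$$
\limsup_{t\to\infty}\,(\theta_i-\theta_j)=+\infty\quad\text{whenever }\nu_i>\nu_j .
$$

*If (a) fails and $\sigma$ is large enough, then in (3) the difference $\theta_1-\theta_2$ is bounded for every initial state and every stimulus.*

Thus $Z=2+\sin\theta$ and $Z=\sin2\theta$ admit locking that survives all stimulation, whatever its amplitude and however it is timed. When unlocking is possible, it requires a minimum charge.

**Proposition 1.** *Let $Z$ be any nonconstant PRC. If a stimulus makes $\theta_1-\theta_2$ unbounded in (3), then*

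$$
\sup_t|s(t)|\ \ge\ \frac{\ln(\sigma/6)}{6\max|Z'|}. \tag{4}
$$

## IV. Method to control mass synchronization

The stimulus in Theorem 1 depends on the network and its state. We now remove this dependence and obtain a stronger conclusion. We call $Z$ *focusing* in either of two cases.

**(I)** $Z$ has exactly one zero per cycle. We denote it by $p=q$.

**(II)** $Z$ is simple, and either $n=2$, or $n\ge4$ and

$$
L_k=\frac1{|\lambda_k|}+\frac1{|\lambda_{k+1}|}
$$

has a unique maximizing index modulo $n$. An arc $(z_k,z_{k+1})$ with maximal $L_k$ is called *dominant*. Its endpoints are denoted by $p$ and $q$, where $Z'(p)<0<Z'(q)$. For $n=2$ both arcs are dominant and have the same endpoints on the circle.

These cases include the standard type I and type II curves $1-\cos\theta$ and $\sin\theta$. Case (II) is open and dense among sign-changing $C^2$ curves. Indeed, simple curves are open and dense, and a unique maximum persists under perturbation. A tie is removed by slightly reducing $|Z'|$ at both ends of one maximizing arc.

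Given $S>0$, put $S_\pm=S$ in case (I). In case (II) put $S_+=S/|Z'(p)|$ and $S_-=S/|Z'(q)|$. Let $Q=S_++S_-$. One period $T$ of the *pulse train* consists of the following.

1. A biphasic pulse: $u=A$ for a time $S_+/A$, a gap with $u=0$ of length $\tau$, and $u=-A$ for a time $S_+/A$.
2. A pulse of opposite polarity: $u=-A$ for a time $S_-/A$, a gap of length $\tau$, and $u=A$ for a time $S_-/A$.
3. A rest with $u=0$.

The two pulses, including their gaps, occupy a fraction $d$ of the period, the duty cycle. The charge $s$ equals $S_+$ in the first gap, $-S_-$ in the second, and zero during the rest.

For a network (1) write

$$
\nu_i^+=F_i(p,\dots,p),\qquad \nu_i^-=F_i(q,\dots,q),\qquad \nu_i=\min(\nu_i^+,\nu_i^-).
$$

For phase-difference networks this agrees with the earlier definition of $\nu_i$.

**Theorem 2.** *Let $Z$ be focusing, $K,B\ge1$, $0<\varepsilon\le1/2$ and $0<d\le1$, with $d=1$ in case (I). There is one pulse train of duty cycle $d$ with the following property.*

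*For every network in $\mathcal N(K,B)$ there are numbers $0<\Omega_i\le1/T$ and increasing circle diffeomorphisms $H_i$, determined by $Z$, the train and $(b_i,\nu_i^+,\nu_i^-)$ alone. For every initial state, every $i$, and all integers $m_0\ge0$ and $M\ge1$, the lifted phases $\psi_i^m=H_i(\theta_i(mT))$ satisfy*

$$
\frac1M\sum_{m=m_0}^{m_0+M-1}\left|\frac{\psi_i^{m+1}-\psi_i^m}{\Omega_iT}-1\right|
\le\varepsilon+\frac{2\xi}{\nu_i}+\frac{\varepsilon}{MT\min_j\Omega_j}. \tag{5}
$$

*In case (II) one can take*

$$
Q\le C\ln\frac K{\varepsilon d},\qquad \max\left(A,\frac1T\right)\le\left(\frac K{\varepsilon d}\right)^{C}, \tag{6}
$$

*where $C$ depends only on $Z$ and $B$.*

Each oscillator therefore rotates uniformly in its own phase variable, up to a small mean error. The rest of the network enters only through the two constants $\nu_i^\pm$. Equation (13) gives $H_i$ and $\Omega_i$ explicitly.

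**Corollary 1.** *In Theorem 2, a phase-difference network has $H_i=H$ and $\Omega_i=G\nu_i$, where $H$ and $G$ depend only on $Z$ and the train. If $\nu_i\ne\nu_j$, then*

$$
\limsup_{M\to\infty}\left|\frac1M\sum_{m=0}^{M-1}e^{\mathrm i(\psi_i^m-\psi_j^m)}\right|
\le\frac{\pi(K\varepsilon+2\xi)}{|\nu_i-\nu_j|}. \tag{7}
$$

*If $\xi=0$, all limit points of $\theta_i(t)/t$ lie between $(1-\varepsilon)G\nu_i$ and $(1+\varepsilon)G\nu_i$. If $Z$ has exactly two zeros, both simple, then $H'$ lies between positive constants depending only on $Z$. If $Z=\sin\theta$, then $H$ is the identity.*

With $\varepsilon=1/4$ and $d=1$ the train unlocks (3). Comparing (4) with (6) shows that, in case (II), the least charge that suffices for all networks in $\mathcal N(K,1)$ has exactly the order $\ln K$. Feedback cannot improve this order. Moreover, for an open dense set of PRCs there are only two possibilities. If $Z$ changes sign, one train works for the whole class. If it does not, no stimulus unlocks (3) at large $\sigma$.

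We now return to the $N'$ populations of Ref. [2], each containing $N$ oscillators:

$$
\dot\theta_i^{(\eta)}=\omega_i^{(\eta)}-\sum_{\eta'=1}^{N'}\frac{\sigma_{\eta\eta'}}N\sum_{j=1}^N\sin\!\big(\theta_i^{(\eta)}-\theta_j^{(\eta')}+\alpha_{\eta\eta'}\big)+u(t)\sin\!\big(\theta_i^{(\eta)}+\omega_0t\big). \tag{8}
$$

The last term has the form of the control term used there, with its amplitude and phase prescribed in advance. Rotating its phase removes the need to assume that the oscillators advance. Let $r_\eta=|N^{-1}\sum_je^{\mathrm i\theta_j^{(\eta)}}|$.

**Corollary 2.** *Let the frequencies in population $\eta$ be drawn independently from a distribution $g_\eta$ without atoms, for instance a Lorentzian. Given $\sigma>0$ and $0<R_0<1$, there are a number $\omega_0$ and a pulse train such that, almost surely for all sufficiently large $N$,*

$$
\limsup_{t\to\infty}\frac1t\int_0^t r_\eta^2\,dt'\le R_0^2,\qquad \eta=1,\dots,N'.
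$$

*This holds simultaneously for all initial phases, all phase lags and all couplings with $\max_\eta\sum_{\eta'}|\sigma_{\eta\eta'}|\le\sigma$.*

Taking $R_0=0.3$ meets the desynchronization criterion of Ref. [2] in the source and in every target.

## V. Analytical explanation

### A. Moving with the stimulus

Let $\Phi_s$ be the flow of $d\theta/ds=Z(\theta)$, and put $w_s=1/\Phi_s'$. The substitution $\theta_i=\Phi_{b_is(t)}(\phi_i)$ turns (1) into

$$
\dot\phi_i=w_{b_is(t)}(\phi_i)\,f_i(t). \tag{9}
$$

Each $\phi_i$ is increasing, and it equals $\theta_i$ whenever $s=0$. Since $\ln\Phi_s'=\int_0^sZ'\circ\Phi_r\,dr$, we have

$$
|\ln w_s|\le|s|\max|Z'|,\qquad |(\ln w_s)'|\le e^{|s|(\max|Z'|+\max|Z''|)}. \tag{10}
$$

On an arc between consecutive zeros, write $\phi=\Phi_x(\phi_*)$, where $\phi_*$ is the midpoint and $x\in\mathbb R$. Put $\zeta(x)=|Z(\phi)|$. The flow translates $x$, and

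$$
|d\phi|=\zeta(x)\,dx,\qquad w_s(\phi)=\frac{\zeta(x)}{\zeta(x+s)},\qquad (\ln\zeta)'=Z'(\phi).
$$

Suppose the ends of the arc are simple zeros, with slopes $\lambda>0$ and $-\mu<0$. Then $\phi$ approaches them exponentially as $x\to-\infty$ and $x\to+\infty$, respectively. Because $Z'$ is Lipschitz, $\zeta e^{-\lambda x}$ and $\zeta e^{\mu x}$ have positive limits at the corresponding ends. Hence

$$
\zeta(x)\asymp\min(e^{\lambda x},e^{-\mu x}), \tag{11}
$$

where $\asymp$ means that the ratio lies between positive constants depending only on $Z$.

Integrating $\zeta$ gives one more fact. Flowing for a large time $s$ toward an end of slope $\lambda'$ leaves a given point at distance $(c+o(1))e^{-|\lambda'|s}$ from that end. The constant $c>0$ is strictly smaller for a point that starts closer.

### B. Occurrence of uncontrollable synchronization

In (3) the difference $\theta_1-\theta_2$ has derivative $1$ whenever it is a multiple of $2\pi$. It is therefore bounded below under every stimulus, and only upper bounds are needed.

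**Proof of Theorem 1 when (a) fails.** We first construct an increasing homeomorphism $h$ of $\mathbb R$ that commutes with every $\Phi_s$ and with translation by $2\pi$, and satisfies $0<h(\theta)-\theta<2\pi$.

If $Z$ has no zeros, take $h=\Phi_r$, with $r$ small and of the same sign as $Z$. If the slopes repeat with period $l$, let $h(z_k)=z_{k+l}$, and map the $k$th arc to the $(k+l)$th arc by preserving the coordinate $x$. The sign of $Z$ is the same on these two arcs, so $h$ is increasing. Its derivative on an arc is the ratio of the two functions $\zeta$, which is $\asymp1$ by (11).

In both cases there is $c>0$ such that

$$
h(\theta')-h(\theta)\ge c(\theta'-\theta)\quad(\theta'\ge\theta),\qquad 1-\cos(h(\theta)-\theta)\ge c .
$$

Let $\sigma>2/c^2$. Adding a multiple of $2\pi$ to $h$ preserves these inequalities and the commutation, so we may assume $\phi_1(0)\le h(\phi_2(0))$.

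Suppose that $\phi_1=h(\phi_2)$ at a time $t_0$, and put $y_i(t)=\Phi_{s(t_0)}(\phi_i(t))$. By commutation, $\theta_1=h(\theta_2)$ at $t_0$, and $h(y_2)-y_1$ always has the sign of $h(\phi_2)-\phi_1$. By (9), $\dot y_1(t_0)=2$ and $\dot y_2(t_0)\ge c\sigma$. Hence for small $\delta>0$

$$
h(y_2(t_0+\delta))-y_1(t_0+\delta)\ge(c^2\sigma-2)\delta+o(\delta)>0 .
$$

Thus $h(\phi_2)-\phi_1$ is positive just after each of its zeros and cannot become negative. It follows that $\theta_1\le h(\theta_2)$ for all time. Since $h(\theta)-\theta$ is bounded, this proves the last assertion of the theorem, and hence that (b) implies (a). ∎

**Proof of Proposition 1.** Put $\Lambda=\exp(\max|Z'|\sup_t|s(t)|)$. If (4) fails, then $\sigma>6\Lambda^6$. Suppose that $\phi_1-\phi_2=2\pi k+\Lambda^{-1}$ for an integer $k$. By (10), $\theta_1-\theta_2-2\pi k$ lies in $[\Lambda^{-2},1]$. Since $1-\cos y\ge y^2/3$ on $[0,1]$, Eq. (9) gives

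$$
\dot\phi_1-\dot\phi_2\le2\Lambda-\frac{\sigma}{3\Lambda^{5}}<0 .
$$

None of these levels can be crossed upward. So $\phi_1-\phi_2$, and with it $\theta_1-\theta_2$, is bounded above. ∎

### C. Unlocking when the slopes do not repeat

**Proof that (a) implies (b) in Theorem 1.** We use two operations. A *wait* has $u=0$, and a *kick* applies $\Phi_s$ to all phases. By (9), a kick is the uniform limit of short rectangular pulses of charge $s$. An open set of states that can be reached by finitely many waits and kicks can therefore be reached by a stimulus with the same total charge.

Give a phase in $(z_k,z_{k+1})$ the *label* $k$. Call a state *aligned* if no phase is at a zero and all labels have the same parity.

Any state with no phase at a zero can be *settled*, with either polarity, as follows. A large kick brings each phase within a small distance $\delta$ of the end of its arc that attracts for that polarity. A wait of length $2\delta$ then takes each phase just past that zero, because all speeds lie in $[1,K]$. The result is aligned. A short preliminary wait moves phases off the zeros, so we may start from an aligned state.

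Three moves take aligned states to aligned states.

*Move A: every label $k$ becomes $k+1$.* Settle with the polarity that attracts the phases to the right ends of their arcs.

*Move B: for a chosen $\lambda_*>0$ different from all $|\lambda_k|$, the label $k$ becomes $k+2$ if $|\lambda_{k+1}|>\lambda_*$ and is otherwise unchanged.* Kick with a large charge $s$ toward the right ends, and wait for a time $e^{-\lambda_*s}$. After the kick, the distance to $z_{k+1}$ has order $e^{-|\lambda_{k+1}|s}$. So precisely the phases with $|\lambda_{k+1}|>\lambda_*$ cross it. Now settle with the opposite polarity, for which $z_k$ and $z_{k+2}$ attract.

*Move C: if all labels are congruent modulo $n$ and $\nu_*$ lies strictly between two consecutive frequencies, the labels with $\nu_i>\nu_*$ increase by $3$ and the others by $1$.* Kick all phases to within $\delta^2$ of their common right end $z$, modulo $2\pi$, and wait for a time $\delta$. The speeds are $\nu_i+O(\delta)$, so

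$$
\theta_i\equiv z+\nu_i\delta+O(\delta^2)\pmod{2\pi}.
$$

Fix $\delta$ so small that a larger frequency gives a position further ahead in the new arc. Kick with a large charge $s$ toward the next zero, of slope $\lambda'$. The distances to it are $(c_i+o(1))e^{-|\lambda'|s}$, where $c_i<c_j$ if $\nu_i>\nu_j$. The waiting times needed to reach it are

$$
(c_i/\nu_i+o(1))\,e^{-|\lambda'|s}.
$$

For large $s$, a suitable wait therefore makes exactly the oscillators with $\nu_i>\nu_*$ cross. Settling with the opposite polarity completes the move.

We claim that moves A and B can turn any even label difference $l$, with $0<l<n$, into the difference $n$. The numbers $|\lambda_{k+l}|-|\lambda_k|$ sum to zero over a cycle, and by (a) they do not all vanish. Hence $|\lambda_{k_0+l}|>|\lambda_{k_0}|$ for some $k_0$. Repeat move A until the lower label is congruent to $k_0-1$. Then apply move B with $\lambda_*$ between these two values. The difference becomes $l+2$, and repetition proves the claim.

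Moves A and B preserve every label difference that is a multiple of $n$. By the claim we can merge congruence classes two at a time, as is done for synchronizing automata [17], until all labels are congruent.

Now apply move C, followed by the claim if $n>2$. The group with $\nu_i>\nu_*$ gains exactly $n$ labels, or one full turn, on the other group. Label differences within each group are unchanged, and all labels are again congruent. Repeating this for each threshold $\nu_*$ makes all differences $\theta_i-\theta_j$ with $\nu_i>\nu_j$ exceed any prescribed number.

A final kick cancels the accumulated charge and moves each phase by less than $2\pi$. Replace the kicks by short pulses, wait one time unit, and start again with a larger prescribed number. The resulting stimulus satisfies (b). ∎

### D. Controlling mass synchronization

Let $Z$ be focusing, and define

$$
V_S=w_{S_+}+w_{-S_-},\qquad D_S(\phi)=\|\Phi_{S_+}(\phi)-p\|+\|\Phi_{-S_-}(\phi)-q\|,
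$$

$$
\bar D(S)=\int_0^{2\pi}\frac{D_S}{V_S}\,d\phi\Big/\int_0^{2\pi}\frac{d\phi}{V_S}.
$$

The function $D_S$ measures how far the pulses leave an oscillator from $p$ and $q$. It is not uniformly small. The next lemma says that an oscillator moving with speed proportional to $V_S$ spends little time where it is large.

**Lemma 1.** *$\bar D(S)\to0$ as $S\to\infty$. In case (II) there are $c,C>0$, depending only on $Z$, such that*

$$
\bar D(S)\le Ce^{-cS},\qquad \min V_S\ge ce^{cS}.
$$

*In that case also $\int_0^{2\pi}d\phi/V_S\asymp e^{-S}$, and $V_S\asymp e^S$ on dominant arcs.*

**Proof.** On each arc $|d\phi|/V_S=\rho(x)\,dx$, where

$$
\rho(x)=\left[\frac1{\zeta(x+S_+)}+\frac1{\zeta(x-S_-)}\right]^{-1}.
$$

*Case (II).* On an arc with end slopes $\lambda$ and $-\mu$, Eq. (11) gives

$$
\rho(x)\asymp\min\big(e^{-\mu(x+S_+)},e^{\lambda(x-S_-)}\big),\qquad \int\rho\,dx\asymp e^{-Q/L_k}.
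$$

Since $Q=S\max_kL_k$, the nondominant arcs have total mass at most $Ce^{-(1+c)S}$.

On a dominant arc $\mu S_+=\lambda S_-=S$. Hence $\rho\asymp e^{-S}\zeta$, that is, $V_S\asymp e^S$. There we also have

$$
D_S\le\int_{x+S_+}^\infty\zeta+\int_{-\infty}^{x-S_-}\zeta\le Ce^{-S}(e^{-\mu x}+e^{\lambda x}).
$$

This is at most $Ce^{-S/2}$ for $-S_+/2\le x\le S_-/2$. By (11), the remaining values of $x$ carry a fraction at most $Ce^{-cS}$ of the mass. Since $D_S\le2\pi$ everywhere, the bound on $\bar D$ follows.

Finally, on any arc (11) gives $w_{S_+}\asymp e^{\mu S_+}$ for $x\ge0$ and $w_{-S_-}\asymp e^{\lambda S_-}$ for $x\le0$. This proves the lower bound on $V_S$, which extends to the zeros by continuity.

*Case (I).* Here $Z$ does not change sign, so $Z'(p)=0$. Consequently $\zeta\to0$ and $(\ln\zeta)'\to0$ as $|x|\to\infty$. Given $\delta>0$, choose $X$ so that $\|\Phi_x(\phi_*)-p\|\le\delta$ for $|x|\ge X$. Then $D_S\le2\delta$ outside the two windows $|x\pm S|\le X$.

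As $S\to\infty$,

$$
\frac{\rho(y\pm S)}{\zeta(\pm2S)}\longrightarrow1
$$

uniformly for bounded $y$. Compare either window with the concentric window of half-width $X'>X$. Its share of the total mass has upper limit at most $X/X'$. Since $X'$ is arbitrary, this share tends to zero. Thus $\limsup\bar D\le2\delta$ for every $\delta>0$. ∎

**Proof of Theorem 2.**

*Choice of the train.* Put $\kappa=\varepsilon/(40K^4)$. By Lemma 1, choose $S\ge1$ so that $\bar D(S')\le\kappa$ for all $S'\ge S$. If $d<1$, require also $\min V_{S'}\ge6/(d\kappa)$ for all $S'\ge S$. Set

$$
\Lambda=e^{BQ(\max|Z'|+\max|Z''|)},
$$

and determine $T$, $\tau$ and $A$ from

$$
T=\frac{\kappa}{K\Lambda^2},\qquad \frac{2Q}A=\frac{\kappa\tau}{\Lambda^2},\qquad 2\tau+\frac{2Q}A=dT. \tag{12}
$$

Then $dT/3\le\tau\le T/2$. In case (II), Lemma 1 allows $S\le C\ln(K/(\varepsilon d))$, and (6) follows from (12).

*The new phases.* Define

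$$
\begin{gathered}
v_i=\nu_i^+w_{b_iS_+}+\nu_i^-w_{-b_iS_-},\qquad J_i=\int_0^{2\pi}\frac{d\phi}{v_i},\\
H_i(\phi)=\frac{2\pi}{J_i}\int_0^\phi\frac{d\phi'}{v_i(\phi')},\qquad \beta_i=\Omega_iT=\frac{2\pi\tau}{J_i}.
\end{gathered}\tag{13}
$$

We have $V_{b_iS}\le v_i\le KV_{b_iS}$. For every charge that occurs, (10) gives $\Lambda^{-1}\le w_s\le\Lambda$ and $|(\ln w_s)'|\le\Lambda$. Hence $|(\ln v_i)'|\le\Lambda$ and $\beta_i\le\tau\max v_i\le K\Lambda T\le1$.

By (9), $\phi_i$ moves by at most $K\Lambda T=\kappa/\Lambda$ in one period. For fixed $s$, the ratio $w_s/v_i$ evaluated at $\phi_i(t)$ therefore changes by a factor between $e^{-2\kappa}$ and $e^{2\kappa}$ during a period. The function $D_j=D_{b_jS}$ is $2\Lambda$-Lipschitz. So during period $m$ its value at $\phi_j(t)$ stays within $2\kappa$ of $D_j^m=D_j(\phi_j(mT))$.

*One period.* Since $\phi_i(mT)=\theta_i(mT)$, Eqs. (9) and (13) give

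$$
\Delta_i^m:=\frac{\psi_i^{m+1}-\psi_i^m}{\beta_i}=\frac1\tau\int_{mT}^{(m+1)T}\frac{w_{b_is(t)}(\phi_i)}{v_i(\phi_i)}\,f_i\,dt .
$$

The current is on for a time $\kappa\tau/\Lambda^2$, during which $w_{b_is}/v_i\le\Lambda^2/2$. The rest, if there is one, lasts at most $3\tau/d$, and there $w_0/v_i\le d\kappa/6$. Together these times contribute between $0$ and $K\kappa$ to $\Delta_i^m$.

In the two gaps the integrand is $a_\pm f_i/\nu_i^\pm$, where

$$
a_\pm=\frac{\nu_i^\pm w_{\pm b_iS_\pm}}{v_i}.
$$

At any fixed phase $a_++a_-=1$. Integrate $a_\pm(\phi_i(t))$ over the respective gaps, add, and divide by $\tau$. The result lies in $[e^{-2\kappa},e^{2\kappa}]$, so it differs from $1$ by at most $3\kappa$. Since $1/K\le f_i/\nu_i^\pm\le K$, we obtain

$$
\frac1{2K}\le\Delta_i^m\le2K. \tag{14}
$$

In the first gap $\|\theta_j-p\|\le D_j(\phi_j)$, and in the second $\|\theta_j-q\|\le D_j(\phi_j)$. By (2), in the respective gaps

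$$
\left|\frac{f_i}{\nu_i^\pm}-1\right|\le\frac\xi{\nu_i}+\sum_jK_{ij}(D_j^m+2\kappa).
$$

Adding the contributions gives

$$
|\Delta_i^m-1|\le8K\kappa+\frac{2\xi}{\nu_i}+2\sum_jK_{ij}D_j^m. \tag{15}
$$

*Many periods.* The lower bound in (14) prevents any oscillator from lingering where $D_j$ is large, whatever the others do. The mean of $D_j\circ H_j^{-1}$ over the circle is

$$
\frac1{J_j}\int_0^{2\pi}\frac{D_j}{v_j}\,d\phi\le K\bar D(b_jS)\le K\kappa .
$$

Its integral over an interval of length $\ell$ is therefore at most $K\kappa(\ell+2\pi)$. During $M$ consecutive periods the increasing function $H_j(\phi_j(t))$ sweeps an interval $I$ of length at most $2K\beta_jM$. Using (14),

$$
\begin{aligned}
\frac{\beta_j}{2K}\sum_mD_j^m
&\le\sum_m(\psi_j^{m+1}-\psi_j^m)D_j^m
\le\int_I\big(D_j\circ H_j^{-1}+2\kappa\big)\,d\psi\\
&\le K\kappa(2K\beta_jM+2\pi)+4K\kappa\beta_jM .
\end{aligned}
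$$

It follows that

$$
\frac1M\sum_mD_j^m\le12K^3\kappa+\frac{4\pi K^2\kappa}{\beta_jM}. \tag{16}
$$

Averaging (15), and using (16) and $\sum_jK_{ij}\le K$, we get

$$
\frac1M\sum_m|\Delta_i^m-1|\le32K^4\kappa+\frac{2\xi}{\nu_i}+\frac{8\pi K^3\kappa}{M\min_j\beta_j}.
$$

With $\kappa=\varepsilon/(40K^4)$ this implies (5). ∎

### E. Correlations and order parameters

**Proof of Corollary 1.** Here $v_i=\nu_iV_S$, so (13) gives a common $H$ and $\Omega_i=G\nu_i$. For $mT\le t\le(m+1)T$ the difference $\theta_i(t)-\psi_i^m$ is bounded uniformly in $m$. The assertion about $\theta_i(t)/t$ therefore follows from (5).

Put $Y_m=\psi_i^m-\psi_j^m$ and $\gamma=GT(\nu_i-\nu_j)$, so that $0<|\gamma|\le1$. Summing $e^{\mathrm iY_{m+1}}-e^{\mathrm i\gamma}e^{\mathrm iY_m}$ over $m$ gives

$$
|1-e^{\mathrm i\gamma}|\,\Big|\sum_{m=0}^{M-1}e^{\mathrm iY_m}\Big|\le2+\sum_{m=0}^{M-1}|Y_{m+1}-Y_m-\gamma| .
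$$

By (5), the right side divided by $M$ has upper limit at most $GT[\varepsilon(\nu_i+\nu_j)+4\xi]$. Since $|1-e^{\mathrm i\gamma}|\ge2|\gamma|/\pi$, we obtain (7).

With two simple zeros both arcs are dominant, and Lemma 1 gives $H'\asymp1$. For $Z=\sin\theta$ the flow multiplies $\tan(\theta/2)$ by $e^s$. Therefore

$$
w_s(\phi)=\cosh s-\sinh s\cos\phi,\qquad V_S=2\cosh S, \tag{17}
$$

and $H$ is the identity. ∎

**Proof of Corollary 2.** Put $\varepsilon_0=R_0^2/6$. Since the $g_\eta$ have no atoms, choose $\delta>0$ so that two independent samples from any one $g_\eta$ lie within $\delta$ of each other with probability less than $\varepsilon_0$. Next choose $\varrho>0$ with

$$
2\varrho\le\varepsilon_0,\qquad 2\pi\sigma\varrho/\delta\le\varepsilon_0 .
$$

Then choose $W$ so that every $g_\eta$ gives mass less than $\varrho$ to $|\omega|>W$. Call oscillators with such frequencies *outliers*.

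By the almost sure convergence of empirical distributions, two bounds hold in each population for all large $N$. The fraction of outliers is at most $\varrho$. The fraction of ordered pairs with $|\omega_i-\omega_j|\le\delta$, including $i=j$, is at most $\varepsilon_0$.

Set $\omega_0=W+\sigma+1$ and $K=2\omega_0$. Add $\omega_0t$ to all phases, which leaves each $r_\eta$ unchanged. The non-outliers now form a phase-difference network in $\mathcal N(K,1)$ with $Z=\sin\theta$. Their coupling to the outliers is a disturbance with $\xi=\sigma\varrho$, and $f_i\in[1,K]$. Within a population, $\nu_i-\nu_j=\omega_i-\omega_j$.

Apply Theorem 2 with $d=\varepsilon_0$ and $\varepsilon=\varepsilon_0\min(1,\delta/(\pi K))$, and expand

$$
r_\eta^2=\frac1{N^2}\sum_{i,j}e^{\mathrm i(\theta_i^{(\eta)}-\theta_j^{(\eta)})}.
$$

Pairs containing an outlier contribute at most $\varepsilon_0$, and so do pairs with $|\omega_i-\omega_j|\le\delta$. For every other pair, (7) bounds the long-time average over the times $mT$ by $2\varepsilon_0$. During a rest $\theta_i=\phi_i$, so such a term differs from its value at the start of the period by at most $2\kappa\le\varepsilon_0$. The pulses occupy a fraction $\varepsilon_0$ of the time, during which $r_\eta^2\le1$. The total is at most $6\varepsilon_0=R_0^2$. ∎

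## VI. Conclusion

For phase-difference networks of advancing oscillators with a simple PRC, the slopes at the zeros of the curve decide whether one electrode can always break frequency-mismatched locking. If there are no zeros, or the slopes repeat, a source can hold its target against every stimulus. In all other cases the locking can be broken. For focusing curves, which include the generic sign-changing ones, a fixed charge-balanced train decouples every network within given bounds without any measurement. For the populations of Ref. [2], this gives control of mass synchronization from every initial state and without a low-dimensional ansatz.

These results concern the phase model (1). The pulses are strong and rapid, so the results do not automatically carry over to neuron models whose phase reduction requires weak input. The train must be continued, it rescales the mean frequencies, and it briefly clusters the phases during each pulse. Transmission delays and white noise are not included. Finally, for the nongeneric simple curves that satisfy Theorem 1(a) but are not focusing, we have shown that each network can be unlocked. We do not know whether one train serves them all.

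## References

1. P. A. Tass, *Phase Resetting in Medicine and Biology* (Springer, Berlin, 1999).
2. V. K. Chandrasekar, J. H. Sheeba, and M. Lakshmanan, "Mass synchronization: Occurrence and its control with possible applications to brain dynamics," Chaos **20**, 045106 (2010).
3. E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).
4. M. G. Rosenblum and A. S. Pikovsky, Phys. Rev. Lett. **92**, 114102 (2004).
5. O. V. Popovych, C. Hauptmann, and P. A. Tass, Phys. Rev. Lett. **94**, 164102 (2005).
6. A. Ozawa and H. Kori, "Feedback-induced desynchronization and oscillation quenching in a population of globally coupled oscillators," arXiv:2102.04116.
7. P. A. Tass, Europhys. Lett. **53**, 15 (2001).
8. D. Wilson and J. Moehlis, SIAM J. Appl. Dyn. Syst. **13**, 276 (2014).
9. D. Wilson and J. Moehlis, PLoS Comput. Biol. **11**, e1004673 (2015).
10. J.-S. Li, I. Dasanayake, and J. Ruths, IEEE Trans. Autom. Control **58**, 1919 (2013).
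11. K. Kuritz, S. Zeng, and F. Allgöwer, IEEE Control Syst. Lett. **3**, 296 (2019).
12. E. T. K. Mau and M. Rosenblum, "Optimizing charge-balanced pulse stimulation for desynchronization," Chaos **32**, 013103 (2022).
13. E. T. K. Mau and M. Rosenblum, "Desynchronizing two oscillators while stimulating and observing only one," arXiv:2301.04973.
14. L. Yang, J. Zhang, J. Lamb, V. Voon, E. Schöll, and W. Lin, "Event-triggered stabilisation of desynchronisation in networked oscillatory systems," arXiv:2608.14907.
15. U. Haeberlen and J. S. Waugh, Phys. Rev. **175**, 453 (1968).
16. C. Arenz, D. I. Bondar, D. Burgarth, C. Cormick, and H. Rabitz, "Amplification of quadratic Hamiltonians," Quantum **4**, 271 (2020); arXiv:1806.00444.
17. M. V. Volkov, "Synchronizing automata and the Černý conjecture," Lect. Notes Comput. Sci. **5196**, 11 (2008).
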